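# Convergence of Self-Learning Classifiers on the Line

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The self-learning classifier (on-line $k$-means) is studied for independent, identically distributed, bounded scalar observations. The question is which gains make the classification rule converge to a single rule, with probability one, whatever the distribution. The gains $\gamma_n$ are deterministic, tend to zero and have a divergent sum. The initial estimates lie within the range of the data.

For two classes, convergence holds for all distributions if and only if $\sum\gamma_n^2<\infty$. If only some higher power of the gain is summable, failure requires that the distribution agree on an interval with a Student law with two degrees of freedom.

For any number of classes, and any density on a compact interval that is bounded above and away from zero, a nonincreasing gain with $\sum\gamma_n^{3/2}<\infty$ gives convergence. MacQueen's algorithm also converges for these densities.

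For three or more classes the exponent $3/2$ is sharp. There are a positive continuous density and a nonincreasing, piecewise constant gain, with $\sum\gamma_n^p<\infty$ for all $p>3/2$, for which the rule oscillates forever with positive probability from an open set of initial values.

## 1. ALGORITHMS.

Ljung (1974) showed that the classical requirement $\sum\gamma_n^2<\infty$ of stochastic approximation can be relaxed to $\sum\gamma_n^p<\infty$, when the noise has enough moments. His last example is a classifier that learns without a teacher, and he finds that it may have more than one possible limit.

The user of such a classifier does not know the distribution of the data, and so cannot check that the possible limits are isolated. It is therefore natural to ask how large $p$ may be if the rule is to settle for every distribution. The answer turns out to depend on the number of classes.

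The algorithm is defined in this chapter, and earlier results are reviewed in Chapter 2. Two classes are treated in Chapter 3. Chapter 4 gives a convergence theorem for any number of classes, and Chapter 5 shows that it is sharp. The results are discussed in Chapter 6.

### 1.1. The Classifier.

Let $e_1,e_2,\dots$ be independent with a common law $\mu$, which has bounded support and is not a point mass. Let $I$ be the smallest closed interval containing the support. The estimates lie in

$$\Delta=\{x\in I^k: x^1\le\dots\le x^k\}.$$

The thresholds $c_i=(x^i+x^{i+1})/2$ divide $I$ into classes $C_1(x),\dots,C_k(x)$, a threshold being counted to the class on its left. The algorithm is

$$x_n=x_{n-1}+\gamma_nQ(x_{n-1},e_n),\qquad Q^i(x,e)=(e-x^i)\,1\{e\in C_i(x)\},\tag{1.1}$$

with $x_0\in\Delta$. The gain is deterministic and always satisfies

$$0<\gamma_n\le1,\qquad \gamma_n\to0,\qquad \sum\gamma_n=\infty.\tag{1.2}$$

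Then $x_n\in\Delta$ for all $n$.

**Example 1.1 - Two classes.** For $k=2$, (1.1) is the classifier of Tsypkin (1968), treated in Examples 1.6 and 7.2 of Ljung (1974). □

**Example 1.2 - MacQueen's algorithm.** Let $N_n^i$ be one plus the number of observations assigned to class $i$ up to time $n$. MacQueen (1967) uses the gain $1/(N_{n-1}^i+1)$ in row $i$ of (1.1). □

### 1.2. The Mean Field.

Put $f(x)=E\,Q(x,e)$ and $P(x)=\frac12E\min_i(e-x^i)^2$. Bounding $P(x')$ by using the classes of $x$ gives

$$P(x')\le P(x)-f(x)\cdot(x'-x)+\tfrac12|x'-x|^2,\qquad x,x'\in\Delta.\tag{1.3}$$

Let $\pi_i=\mu(C_i)$. Only one component of $Q$ is nonzero, so $\Sigma=E\,QQ^T$ is diagonal. If $\mu$ has a continuous density $\rho$, the Jacobian of $f$ is $-H$, where

$$H=\operatorname{diag}(\pi)-\sum_{i=1}^{k-1}r_iw_iw_i^T,\qquad r_i=\tfrac14\rho(c_i)(x^{i+1}-x^i),\tag{1.4}$$

and $w_i$ is the sum of the $i$th and $(i+1)$st unit vectors.

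Below, $C$ and $\theta$ denote large and small positive constants, whose values may change.

## 2. EARLIER CONVERGENCE CRITERIA.

The closest earlier results are of three kinds.

**Convergence to a set.** MacQueen (1967) proved that $P(x_n)$ converges for his algorithm. Pagès (1998) and So, Mahajan and Dasgupta (2022) give conditions under which the estimates approach the set of stationary points. Such results allow the estimates to wander along that set.

**Isolated stationary points.** Convergence to a point follows when the stationary points are isolated. On the line, uniqueness is usually obtained from log-concavity of the density, see Benaïm, Fort and Pagès (1998).

**Łojasiewicz inequalities.** Tadić (2015) and Dereich and Kassing (2021) obtain convergence of stochastic gradient methods to a point from a Łojasiewicz inequality, which holds for analytic criteria. Portales, Cazelles and Pauwels (2024) use this route for Lloyd's deterministic iteration with analytic densities.

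Neither log-concavity nor smoothness is assumed in the convergence theorems below, and both are accompanied by converses.

Several known ideas are used:

- The global characterization of Student's law behind Section 3.1 is given by Nevzorov, Balakrishnan and Ahsanullah (2003).
- Solving the stationarity equations from left to right goes back to Max (1960).
- The use of a one-dimensional degeneracy to obtain convergence is in the spirit of Hale and Raugel (1992). The finite length argument in Chapter 4 is Łojasiewicz's.
- Motion along a manifold of equilibria is studied by Katzenberger (1991). Kong (2026) gives a recent example of wandering on a flat interval.
- The mechanism of Chapter 5 is a thermal ratchet, see Reimann (2002).

## 3. TWO CLASSES.

### 3.1. Student Intervals.

Write $c=(x^1+x^2)/2$ and $d=(x^2-x^1)/2$. Let $F=\mu(-\infty,c]$, $G_-=E(c-e)_+$ and $G_+=E(e-c)_+$. Then

$$f=\big(Fd-G_-,\;G_+-(1-F)d\big).\tag{3.1}$$

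A nonempty open interval $J$ is called a *Student interval* of $\mu$ if $G_-G_+$ is a positive constant on $J$.

The algorithm commutes with translations and scalings. On such an interval we may therefore normalize so that $Ee=0$ and $4G_-G_+=1$. Since $G_--G_+=c$, this gives $G_\mp=(R\pm c)/2$ with $R=\sqrt{1+c^2}$. Thus $\mu$ has on $J$ the density

$$\rho_0(c)=\tfrac12(1+c^2)^{-3/2},$$

a scaled Student density with two degrees of freedom. For $c\in J$ the field equals

$$f_0=\frac{d-R}{2R}\,(R+c,\;c-R).$$

The whole curve $d=R$ is stationary. Moreover $f_0$ has the first integral

$$\Phi=\frac{c\exp(d+R)}{1+R},\qquad \nabla\Phi=\frac{\exp(d+R)}{2(1+R)}\,(R-c,\;R+c),\qquad \nabla\Phi\cdot f_0=0.\tag{3.2}$$

Both components of $\nabla\Phi$ are positive, and $\Phi$ increases strictly along the curve.

### 3.2. Convergence.

**Theorem 3.1.** Consider (1.1), (1.2) with $k=2$.

a) If $\sum\gamma_n^2<\infty$, then $x_n$ converges w.p.1, for every $\mu$.

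b) If $\sum\gamma_n^p<\infty$ for some $p$, and $\mu$ has no Student interval, then $x_n$ converges w.p.1.

c) Let $\mu$ have density $\rho_0(u)$ for $|u|\le3/4$ and $2/25$ for $3/4<|u|\le13/4$. If $\sum\gamma_n^2=\infty$, then w.p.1 $x_n$ does not converge.

**Proof.** Let $Z$ be the compact set of $x\in\Delta$ for which $\inf|f|=0$ on every neighbourhood of $x$.

*Step 1: The set $Z$.* At a point of $Z$, (3.1) vanishes with $F$ equal to $\mu(-\infty,c]$ or to $\mu(-\infty,c)$. If $F=0$, then $c$ is the left end of $I$, so $d=0$ and $G_+=0$, which is impossible. Likewise $F\ne1$.

Hence $x^1$ and $x^2$ are the means of the two parts of $\mu$. Both means are nondecreasing as the split moves to the right. For $x,x'\in Z$ this and (1.3) give

$$|x-x'|\le2|c-c'|,\qquad |P(x)-P(x')|\le2|c-c'|^2.\tag{3.3}$$

In particular $P(Z)$ is a compact set of measure zero.

*Step 2: The limit set.* Suppose that $\sum\gamma_n^{q+1}<\infty$ for some $q\ge1$. Divide time into blocks with gain sum between 1 and 2. On a block, consider the largest absolute partial sum of the martingale differences $\gamma_nf\cdot(Q-f)$. By the inequalities of Burkholder and Hölder, its moment of order $2q$ is at most $C\sum_{\rm block}\gamma_n^{q+1}$. These maxima therefore tend to zero w.p.1. By (1.3),

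$$P(x_{n'})\le P(x_n)-\sum_{n<j\le n'}\gamma_j|f(x_{j-1})|^2+o(1),\tag{3.4}$$

uniformly over stretches with gain sum at most 2.

If a closed interval of values misses $P(Z)$, then $|f|$ is bounded away from zero on its preimage. By (3.4), the interval is crossed upwards only finitely often. Hence $P(x_n)$ converges.

The steps are $O(\gamma_n)$. So by (3.4), each late and close approach to a given point outside $Z$ would lower $P$ by a fixed amount. The limit set $L$ is therefore contained in $Z$. It is connected, since the steps tend to zero.

*Step 3: Parts a) and b).* Suppose that $L$ is not a point. By (3.3) its thresholds fill an interval, with nonempty interior $J$. At every point of $J$ that is not an atom, (3.1) gives

$$(G_-G_+)'=FG_+-(1-F)G_-=0.$$

Since $G_-G_+$ is Lipschitz, $J$ is a Student interval. This proves b).

Now let $\sum\gamma_n^2<\infty$. Let $J'$ be a compact interval with rational ends inside a Student interval. By (3.2) and Taylor's formula, the series

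$$\sum_n1\{c(x_{n-1})\in J'\}\,\big(\Phi(x_n)-\Phi(x_{n-1})\big)$$

is an $L^2$-bounded martingale plus an absolutely convergent series. It converges w.p.1, simultaneously for all such $J'$.

If $L$ were not a point, some $J'$ would be traversed infinitely often, ever closer to the curve $d=R$. Each traversal would change $\Phi$ by an amount bounded away from zero. This contradiction proves a).

*Step 4: Part c).* The law is symmetric. At $c=3/4$ it has $F=4/5$ and $G_+=1/4$, as does $\rho_0$. Hence $f=f_0$ for $|c|\le3/4$.

For $c>3/4$ the ratio $G_+/(1-F)$ decreases, while $G_-/F$ has derivative $1-\rho G_-/F^2>0$. So all zeros of the continuous field $f$ have $|c|\le3/4$.

We claim that each $\bar x\in\Delta$ has a neighbourhood $B$ and a smooth function $V$ such that, for large $n$,

$$E[V(x_n)-V(x_{n-1})\mid x_{n-1}]\ge\theta\gamma_n^2\qquad\text{when }x_{n-1}\in B.\tag{3.5}$$

If $f(\bar x)\ne0$, take $V(x)=f(\bar x)\cdot x$.

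Otherwise we may assume by symmetry that $0\le\bar c\le3/4$. For $c>3/4$,

$$f-f_0=\int_{3/4}^c(u-x^1,\;x^2-u)\,(\rho-\rho_0)(u)\,du.$$

Since $2/25<\rho_0(3/4)$, we have $f\le f_0$ componentwise near $\bar x$, and so $\nabla\Phi\cdot f\le0$ there. Also $E(\nabla\Phi\cdot Q)^2$ is bounded away from zero near $\bar x$. Taylor's formula now gives (3.5) for $V=\exp(-\lambda\Phi)$ with $\lambda$ large.

Since $V$ is bounded on $\Delta$ and $\sum\gamma_n^2=\infty$, the probability of staying in $B$ from some time on is zero. Finitely many such neighbourhoods cover $\Delta$, and c) follows. □

## 4. ANY NUMBER OF CLASSES.

**Theorem 4.1.** Let $k\ge2$, and let $\mu$ have a density that is bounded above and away from zero on $I$. Then $x_n$ converges w.p.1 to a zero of $f$

a) for (1.1), (1.2), if $\{\gamma_n\}$ is nonincreasing and $\sum\gamma_n^{3/2}<\infty$;

b) for MacQueen's algorithm.

**Proof.** The field $f$ is now Lipschitz on $\Delta$. Let $Z$ be its zero set.

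*Step 1: The set $Z$.* If $f^i(x)=0$, the distances from $x^i$ to the two ends of its class are both zero or both positive. The two distances that meet at a threshold are equal, and all the distances add up to $|I|$. On $Z$ they are therefore all positive. So $Z$ is a compact subset of the interior of $\Delta$.

The component $f^i$ depends only on $x^{i-1},x^i,x^{i+1}$. It increases strictly with $x^{i+1}$, at a rate bounded away from zero near $Z$. Working from left to right, we find that $x^1$ determines $x$ on $Z$. In the same way, near any point of $Z$,

$$|x-x'|\le C\big(|x^1-x'^1|+|f(x)-f(x')|\big).\tag{4.1}$$

*Step 2: A common form.* Write both algorithms as $x_n=x_{n-1}+\gamma_nD_nQ$, with $D_n$ diagonal and known at time $n-1$. In a), $D_n$ is the identity. In b), take $\gamma_n=1/(n+1)$, so that the diagonal entries are at least 1.

In b), $\sum|x_n-x_{n-1}|^2$ is bounded by a constant. Taking expectations in (1.3) gives $\sum|f(x_n)|^2/n<\infty$ w.p.1. By Step 1, $\pi_i(x)\ge\theta-C|f(x)|^2$ on $\Delta$. Kronecker's lemma and the strong law for bounded martingale differences then give $\liminf N_n^i/n\ge\theta$.

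In both cases, therefore, $\|D_n\|\le C_0$ eventually, with $C_0$ deterministic.

*Step 3: The noise.* Fix a small $h>0$. From some time on, form blocks $(n_m,n_{m+1}]$ with gain sum in $[h,2h]$. Let $\zeta_m$ be the largest norm of a partial sum of $\gamma_nD_n(Q-f)1\{\|D_n\|\le C_0\}$ on block $m$. Doob's inequality and monotonicity give

$$E\zeta_m\le C\gamma_{n_m}^{1/2}\le\frac Ch\sum_{n_{m-1}<n\le n_m}\gamma_n^{3/2}.$$

Hence $\sum\zeta_m<\infty$ w.p.1. The rest of the proof concerns a fixed realization.

*Step 4: Descent.* Put $X_m=x_{n_m}$ and $f_m=f(X_m)$. For large $m$, the Lipschitz property gives $|x_n-X_m|\le C(h|f_m|+\zeta_m)$ on block $m$. It also gives

$$X_{m+1}-X_m=\Big(\sum_{\rm block}\gamma_nD_n\Big)f_m+O(h^2|f_m|+\zeta_m).$$

With $h$ small enough, (1.3) yields

$$P(X_{m+1})\le P(X_m)-\theta|f_m|^2+C\zeta_m^2.\tag{4.2}$$

So $P(X_m)$ has a limit $P_\infty$, and $f_m\to0$. The limit set $L$ is a connected subset of $Z$ on which $P=P_\infty$.

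*Step 5: Finite length.* Suppose that $L$ is not a point. Its first coordinates then fill an interval. Choose $\bar x\in L$ with $\bar x^1$ interior to that interval.

For $x$ in a small ball $B$ about $\bar x$, there is $x'\in L$ with $x'^1=x^1$. This point is close to $\bar x$, because the first coordinate is injective on the compact set $Z$. By (4.1), and (1.3) applied in both directions,

$$|P(x)-P_\infty|\le C|f(x)|^2,\qquad x\in B.\tag{4.3}$$

Let $\Lambda(w)=\operatorname{sign}(w)|w|^{1/2}$ and $W_m=P(X_m)-P_\infty$. The function $\Lambda$ is increasing and Hölder continuous of order $1/2$. Therefore (4.2) and (4.3) give

$$\Lambda(W_{m+1})\le\Lambda(W_m-\theta|f_m|^2)+C\zeta_m\le\Lambda(W_m)-\theta'|f_m|1\{X_m\in B\}+C\zeta_m$$

for some $\theta'>0$. Summation shows that the steps $X_{m+1}-X_m$ that start in $B$ have finite total length. Since $\bar x$ is a limit point, $X_m\to\bar x$. This contradicts the assumption on $L$. □

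## 5. SHARPNESS OF THE EXPONENT.

**Theorem 5.1.** Let $k\ge3$, and let $g$ be a positive function with $\liminf_{\gamma\to0}g(\gamma)/\gamma^{3/2}=0$. Then there are a positive continuous density on $[0,1]$, a ball $B\subset\Delta$, and a nonincreasing gain satisfying (1.2) and $\sum g(\gamma_n)<\infty$, with the following property. For every $x_0\in B$, with probability at least $1/2$, none of the thresholds converges.

The choice $g(\gamma)=\gamma^{3/2}/(1+|\log\gamma|)$ gives $\sum\gamma_n^p<\infty$ for all $p>3/2$.

### 5.1. A Heuristic Interpretation.

For two classes, a curve of stationary points determines the density near the threshold. For three classes it only relates the densities near the two thresholds, and one function remains free.

At gain $\gamma$ the estimates fluctuate about the curve at distance $\gamma^{1/2}$. Give the free function an asymmetric ripple of that wavelength. The classes have different variances, which act as different temperatures, and the ripple rectifies the fluctuations. The result is a drift of order $\gamma^{3/2}$ per step, although $f$ vanishes on the whole curve. Successively finer ripples can drive the estimates back and forth.

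### 5.2. A Family of Densities.

Call a pair $(\pi,r)$ with positive entries *neutral* if the matrix $H$ of (1.4) has a null vector $v$ with positive entries. By the Perron-Frobenius theorem, $H$ is then positive semidefinite with a one-dimensional kernel. We normalize so that $v^1=1$.

Keep $r_3,\dots,r_{k-1}$ fixed and regard $a=r_2$ as free. The least eigenvalue of $H$ has a nonzero derivative in $r_1$. So neutrality determines $r_1$ and $v$ as smooth functions of $(\pi,a)$.

Appendix A defines a drift coefficient $K(\pi,a,\Sigma)$. Lemma A.2 gives a neutral pair $(\pi_*,r_*)$, with total mass one, for which $K\neq0$ on a dense set of positive diagonal matrices $\Sigma$.

Choose an interior point $x_*\in\Delta$, with $I=[0,1]$. Choose a positive continuous density $\rho_*$ with class masses $\pi_*$ and class means $x_*^i$. Take it constant near each threshold, with the value that gives $r=r_*$ in (1.4). The second moments of the classes can still be perturbed independently, so we may assume that $K(\pi_*,a_*,\Sigma_*)\ne0$.

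Let $s_0>0$ be small. A *control* is a continuous function $a$ on $[-s_0,s_0]$ with $\|a-a_*\|_\infty\le s_0$. Given a control, solve

$$\Gamma'=v(\pi,a),\qquad \pi_i'=\omega_i-\omega_{i-1},\qquad \omega_i=\frac{2r_i\,w_i\cdot v}{\Gamma^{i+1}-\Gamma^i},\qquad\omega_0=\omega_k=0,\tag{5.1}$$

from $(\Gamma,\pi)(0)=(x_*,\pi_*)$. Write $\Gamma_a$ for the curve. Its thresholds $c_i(s)$ increase strictly and sweep out short intervals $J_i$. On these, put

$$\rho_a(c_i(s))=4r_i(s)/(\Gamma^{i+1}(s)-\Gamma^i(s)).$$

Extend these pieces by constants, and blend them into $\rho_*$ with fixed cutoff functions. Then restore the mass and mean of each class of $x_*$, by adding multiples of two fixed bump functions supported inside that class and away from the $J_i$.

The result is a positive continuous density $\rho_a=\rho_*+O(s_0)$. It depends continuously on $a$ in the supremum norm. By (5.1), its class masses at $\Gamma(s)$ are $\pi(s)$. Hence $\frac d{ds}f(\Gamma(s))=-Hv=0$, and $f$ vanishes on the whole curve.

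### 5.3. Transport Along the Curve.

**Lemma 5.1.** If $s_0$ is small enough, there is $r_0>0$ with the following property. Let $\bar a$ be a smooth control with $\|\bar a-a_*\|_\infty<s_0$, let $|t|\le r_0$, and let $\delta>0$ be sufficiently small. Then there is $T_0>0$ such that, for every sufficiently small $\gamma$, some smooth control $a$ with $\|a-\bar a\|_\infty\le\delta$ satisfies

$$\Pr\{|x_N-\Gamma_a(t)|>\delta\}\le\delta,\qquad N=\lceil T_0\gamma^{-3/2}\rceil.$$

Here (1.1) is run with density $\rho_a$, constant gain $\gamma$, and any initial value with $|x_0-x_*|\le r_0$.

The proof is given in Appendix B.

**Proof of Theorem 5.1.** Let $B$ be the ball of radius $r_0$ about $x_*$. Fix $t\in(0,r_0]$ so small that $|\Gamma_a(\pm t)-x_*|\le r_0/2$ for all controls. Corresponding thresholds of $\Gamma_a(t)$ and $\Gamma_{a'}(-t)$ differ by at least $\theta t$, for any two controls.

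Start from $a_0=a_*$. In stage $j$, apply the lemma with $\bar a=a_{j-1}$, target $(-1)^jt$ and tolerance $\delta_j$. This gives a control $a_j$, a gain $\gamma^{(j)}$ and a length $N_j$. Take $\gamma^{(j)}$ below half the previous gain, and such that

$$N_j\,g(\gamma^{(j)})\le2^{-j},\qquad N_j\gamma^{(j)}\ge1.$$

Then take $\delta_{j+1}\le\delta_j/2$ so small that

$$\|a-a_j\|_\infty\le2\delta_{j+1}\quad\text{implies}\quad \|a-a_*\|_\infty<s_0\ \text{ and }\ N_j\|\rho_a-\rho_{a_j}\|_1\le2^{-j-2}.$$

Let $a=\lim a_j$, and run the stages one after another with the single density $\rho_a$. The law of the observations in stage $j$ is within $2^{-j-2}$, in total variation, of their law under $\rho_{a_j}$. So from any point of $B$, stage $j$ misses its target with probability at most $\delta_j+2^{-j-2}$.

For small $\delta_1$, each successful stage ends in $B$, and all stages succeed with probability at least $1/2$. Every threshold then oscillates. □

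## 6. SUMMARY AND DISCUSSION.

Consider nonincreasing gains satisfying (1.2), and densities on a compact interval that are bounded above and away from zero. The condition $\sum\gamma_n^p<\infty$ guarantees convergence of the classifier exactly in the following cases.

| Number of classes | Admissible exponents |
|---|---|
| $k=2$ | $p\le2$ |
| $k\ge3$ | $p\le3/2$ |

Thus square summability cannot be relaxed for two classes, and it is insufficient for three.

The gain in Theorem 5.1 is piecewise constant. For $k\ge3$ and $\gamma_n=n^{-\alpha}$, Theorem 4.1 covers $2/3<\alpha\le1$, and the remaining powers are not settled here. Nor is it determined how much smoothness of the density would restore the exponent 2.

## APPENDIX A.

### The Drift Coefficient.

Fix $\pi$, a nonzero diagonal matrix $\Sigma\ge0$, and a smooth periodic function $a(\sigma)$ giving neutral pairs. Let $\Gamma$ be a curve with $\Gamma'=v(\pi,a)$ and $\Gamma^1=\sigma$. The *local model* is the field $F(z)$ that vanishes on $\Gamma$ and has Jacobian

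$$-\operatorname{diag}(\pi)+\sum_i\hat r_i(w_i\cdot z)w_iw_i^T,\qquad \hat r_i(w_i\cdot\Gamma(\sigma))=r_i(\sigma).$$

Put $\mathcal D=F\cdot\nabla$ and $\mathcal N=\frac12\sum_i\Sigma_{ii}\partial_i^2$.

Write $z=\Gamma(\sigma)+Y$ with $Y^1=0$. We work with formal power series in $Y$ whose coefficients are smooth in $\sigma$. Only finitely many terms will be used, so no question of convergence arises.

The operator $\mathcal D$ does not lower the degree in $Y$. Its degree-preserving part is induced by $-H$ on $\mathbb R^k/\mathbb Rv$, and is therefore invertible in every positive degree. So $\mathcal D$ has an inverse on the series that vanish on $\Gamma$.

For a function $\psi(\sigma)$, the series $\mathcal E\psi=\psi-\mathcal D^{-1}\mathcal D\psi$ is its unique extension annihilated by $\mathcal D$. Define

$$\Psi_0=\mathcal E\psi,\qquad \mathcal A_j\psi=\mathcal N\Psi_{j-1}|_\Gamma,\qquad \Psi_j=\mathcal D^{-1}(\mathcal E\mathcal A_j\psi-\mathcal N\Psi_{j-1}),\qquad j=1,2.\tag{A.1}$$

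Then

$$(\mathcal D+\varepsilon\mathcal N)(\Psi_0+\varepsilon\Psi_1+\varepsilon^2\Psi_2)=\mathcal E(\varepsilon\mathcal A_1\psi+\varepsilon^2\mathcal A_2\psi)+\varepsilon^3\mathcal N\Psi_2.\tag{A.2}$$

Assign weight $l$ to the $l$th derivatives of $a$ and $\psi$, weight $-1$ to the components of $Y$, and weight zero to functions of $(\pi,a)$. Then $F$ has weight $-1$, and each $\partial_i$ raises the weight by one. So $\mathcal D$ and $\mathcal D^{-1}$ preserve weight, while $\mathcal N$ raises it by two. Consequently

$$\mathcal A_1\psi=S\psi''+b\,a'\psi',\qquad \mathcal A_2\psi=\sum_{l=1}^4b_l\psi^{(l)}.$$

Here $S$ and $b$ are functions of $(\pi,a,\Sigma)$, and $b_l$ is a polynomial of weight $4-l$ in the derivatives of $a$. All coefficients are smooth in $(\pi,a)$ and polynomial in $\Sigma$. On $\Gamma$ we have $\nabla\mathcal E\sigma=v/|v|^2$, so $S=v^T\Sigma v/(2|v|^4)>0$.

The equation $\mathcal A_1\psi_0=0$ has a solution with $\psi_0'$ proportional to $\exp(-\int^a b/S)$. This function is positive and periodic, and we give it mean one. With $\oint$ denoting the integral over a period, put

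$$\Theta=\oint\frac{\mathcal A_2\psi_0}{S\psi_0'}\,d\sigma,\qquad V=\Theta\Big/\oint\frac{d\sigma}{S\psi_0'}.$$

The first integrand is a combination of $a'''$, $a'a''$ and $a'^3$, with coefficients depending on $(\pi,a,\Sigma)$. Integration by parts gives

$$\Theta=\oint K(\pi,a,\Sigma)\,a'^3\,d\sigma.\tag{A.3}$$

This defines $K$. It is smooth, and rational in $\Sigma$.

**Lemma A.1.** For $0<\varepsilon\le1$ there is a function $\chi(\sigma,Y)$, periodic in $\sigma$, such that for all $Y$

$$(\mathcal D+\varepsilon\mathcal N)(\sigma+\chi)=\varepsilon^2V+O(\varepsilon^3+|Y|^6).\tag{A.4}$$

In a smooth, compact family of models with a fixed period, $\chi$ depends smoothly on the parameters. It and each of its derivatives are bounded uniformly in $\varepsilon$, and (A.4) is uniform.

**Proof.** We have $\mathcal A_1\psi=S\psi_0'(\psi'/\psi_0')'$. By the choice of $V$, the equation $\mathcal A_1\psi_1=V-\mathcal A_2\psi_0$ therefore has a periodic solution. For $\psi=\psi_0+\varepsilon\psi_1$, the right side of (A.2) is $\varepsilon^2V+O(\varepsilon^3)$, coefficient by coefficient.

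Truncate $\Psi_0+\varepsilon\Psi_1+\varepsilon^2\Psi_2-\sigma$ after degree 7, and multiply by a cutoff equal to one for $|Y|\le1$. This gives $\chi$, and (A.4) holds for $|Y|\le1$. For $|Y|\ge1$ the left side of (A.4) is $O(|Y|)$. □

**Lemma A.2.** For each $k\ge3$ there is a neutral pair with $\sum\pi_i=1$ such that $K\ne0$ for a dense set of positive diagonal $\Sigma$.

**Proof.** Multiplying $(\pi,r)$ by a constant only rescales $\mathcal A_2$, so the normalization can be postponed. By rationality, one value of $\Sigma$ with $K\ne0$ suffices.

*Step 1: A special model.* Let $k=3$, $\pi=(\beta,q,q)$ and $\Sigma=\operatorname{diag}(0,1,1)$. Use the coordinates

$$s=\beta z^1,\qquad u_1=z^2+z^3,\qquad u_2=z^2-z^3.$$

Then $\mathcal N=\partial_{u_1}^2+\partial_{u_2}^2$. Replacing the parameter $\sigma$ by $s$ does not change $\Theta$.

Let $\kappa$ be smooth and periodic with $0<\kappa<q$, and let $h'=\kappa$. Consider the field

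$$\dot s=\beta(G-s),\qquad \dot u_1=G-h(u_1),\qquad \dot u_2=G-qu_2,$$

where $G$ is the increasing function of $z^1+z^2$ defined by

$$G+\tfrac\beta2\big(h^{-1}(G)+G/q\big)=s+\tfrac\beta2(u_1+u_2).$$

This is a local model, with $\hat r_1=G'$ and $\hat r_2=(q-\kappa)/2$. Its stationary curve is $h(u_1)=qu_2=s$, and its null vector has positive entries because $\kappa<q$.

Put $y_1=u_1-h^{-1}(s)$, $y_2=u_2-s/q$ and $\nu=\beta^2/2$. Then $G-s=\frac\beta2(y_1+y_2)+O(\beta^2)$. In the coordinates $(s,y_1,y_2)$,

$$\mathcal D=\big(y_1+y_2+O(\beta)\big)\nu\partial_s-\Big(\frac{y_1}{j(y_1)}+O(\beta)\Big)\partial_{y_1}-\big(qy_2+O(\beta)\big)\partial_{y_2}.$$

The remainders are smooth and vanish at $y=0$. With $u=h^{-1}(s)$,

$$j(y)=\frac y{h(u+y)-h(u)}=j_0+j_1y+j_2y^2+j_3y^3+\cdots.$$

*Step 2: The limit $\beta\to0$.* In (A.1), $\partial_s$ occurs only in the combination $\nu\partial_s$. The matrices that are inverted remain invertible at $\beta=0$. Each Taylor coefficient produced by (A.1) is therefore a finite sum $\sum_lc_l(s,\beta)(\nu\partial_s)^l\psi$, with $c_l$ smooth up to $\beta=0$.

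Call $\sum_lc_l(s,0)\xi^l$ its symbol. When $\nu\partial_s$ falls on a coefficient, the result is $O(\nu)$. So the symbols are found by carrying out (A.1) with $s$ frozen, $\beta=0$, and $\nu\partial_s$ replaced by the number $\xi$.

The symbol of $\Psi_0$ is

$$W=\exp\Big(\xi\int_0^{y_1}j+\xi y_2/q\Big).$$

It satisfies $\mathcal NW=AW$, where

$$A=\xi^2(j^2+q^{-2})+\xi j'=A_0+A_1y_1+A_2y_1^2+\cdots.$$

Thus $\mathcal A_1$ has the symbol $A_0=(j_0^2+q^{-2})\xi^2+j_1\xi$.

The symbol of $\Psi_1$ is $WU(y_1)$, where $U(0)=0$ and $U'=j\,(A-A_0)/y_1$. So $\mathcal A_2$ has the symbol

$$U''(0)+2\xi j_0U'(0)=(j_1+2\xi j_0^2)A_1+j_0A_2=\xi B(\xi),$$

where

$$B(\xi)=(j_1+2\xi j_0^2)(2\xi j_0j_1+2j_2)+j_0\big(\xi(j_1^2+2j_0j_2)+3j_3\big).$$

From $\mathcal A_1\psi_0=0$, the ratio $\nu\psi_0''/\psi_0'$ tends smoothly to $\xi_0=-j_1/(j_0^2+q^{-2})$. Hence $\nu^{l-1}\psi_0^{(l)}/\psi_0'\to\xi_0^{l-1}$ for each $l\ge1$, and

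$$\lim_{\beta\to0}\nu\Theta=\oint\frac{B(\xi_0)}{j_0^2+q^{-2}}\,ds.$$

*Step 3: Evaluation.* As $q\to\infty$, the integrand tends uniformly to

$$\frac{3j_3}{j_0}-\frac{4j_1j_2}{j_0^2}+\frac{j_1^3}{j_0^3}=\frac{\kappa'\kappa''}{6\kappa^2}-\frac{\kappa'''}{8\kappa}.$$

The equality follows from $1/j=\kappa+\kappa'y/2+\kappa''y^2/6+\kappa'''y^3/24+\cdots$. Since $ds=\kappa\,du$,

$$\lim_{q\to\infty}\lim_{\beta\to0}\nu\Theta=\frac1{12}\oint\frac{\kappa'^3}{\kappa^2}\,du.$$

Take $\kappa=\phi^3$, where $\phi$ is positive and periodic with $\oint\phi'^3\ne0$. The limit is then $\frac94\oint\phi'^3\neq0$. So $\Theta\ne0$ for suitable $q$ and $\beta$, and by (A.3), $K\ne0$ at some neutral pair.

*Step 4: More classes.* For $k>3$, add positive masses $\pi_4,\dots,\pi_k$ and put $r_3=\dots=r_{k-1}=0$. The kernel of $H$ remains one-dimensional, so the construction (A.1) still applies. The first three coordinates are autonomous, so $K$ is unchanged. It depends continuously on the constants $r_3,\dots,r_{k-1}$, and stays nonzero when they are made small and positive. □

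## APPENDIX B.

### Proof of Lemma 5.1.

Fix a smooth function $\varphi$ of period one, with $|\varphi|\le1$ and $K(\pi_*,a_*,\Sigma_*)\oint\varphi'^3>0$. Consider the local models with $a(\s)$ replaced by $\bar a+\alpha\varphi(\sigma)$, where $\bar a$ and $\alpha$ are constants. Suppose that $s_0$ is small and that $(\pi,\Sigma,\bar a,\alpha)$ is within $O(s_0)$ of $(\pi_*,\Sigma_*,a_*,0)$. Then (A.3) gives

$$V=\alpha^3V_1,\qquad V_1\ge\theta>0.\tag{B.1}$$

The numbers $T$ (large), $\varepsilon$ (small) and $\gamma$ (small) will be chosen in that order. Put

$$M=(\varepsilon/\gamma)^{1/2},\qquad h=\gamma\varepsilon^2/M=(\gamma\varepsilon)^{3/2},\qquad N=\lceil T/h\rceil,$$

and use the control

$$a(s)=\bar a(s)+\alpha(s)\varphi(Ms),\qquad \alpha(s)=\delta(t-s).$$

Write $x=\Gamma_a(s)+y$ with $s=x^1-x_*^1$, so that $y^1=0$. Let $\tau$ be the first exit time from

$$\{|s|\le s_0/2,\ |y|\le\theta_0s_0\}.$$

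Here $\theta_0$ is so small that the thresholds of all these points lie in the intervals $J_i$. All estimates below are uniform in $x_0$.

*Step 1: Distance from the curve.* The constants in this step do not depend on $\bar a,\delta,\varepsilon$ or $T$, once $\gamma$ is small.

Let $\bar y$ be the projection of $y$ orthogonal to $v_*$. Then $|\bar y|$ is comparable with $|y|$. We have

$$f(x)=-(H_*+O(s_0))y,\qquad v=v_*+O(s_0),\qquad |\Gamma_a''|\le C\gamma^{-1/2}.$$

In particular $y_n-y_{n-1}=\gamma(Q-Q^1v)+O(\gamma^{3/2})$. For $s_0$ small and $n\le\tau$, it follows that $W_n=|\bar y_n|^2$ satisfies

$$W_n\le(1-\theta\gamma)W_{n-1}+\eta_n+C\gamma^2,\qquad|\eta_n|\le C\gamma W_{n-1}^{1/2},\tag{B.2}$$

where the $\eta_n$ are martingale differences.

The stopped partial sums of the $\eta_n$, up to time $N$, are $O(\gamma^{1/4})$ in probability. Summation by parts gives, uniformly for $n\le N\wedge\tau$,

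$$|y_n|\le Cr_0\exp(-\theta\gamma n)+O_P(\gamma^{1/8}).\tag{B.3}$$

Let $n_1=\lceil\gamma^{-1}\log^2\gamma\rceil$. Since $|f|\le C|y|$, summing the first row of (1.1) gives

$$|s_n|\le Cr_0+o_P(1),\qquad n\le n_1\wedge\tau.\tag{B.4}$$

Fix $r_0$ as a sufficiently small multiple of $s_0$. Then, with probability tending to one, $\tau>n_1$ and there is no exit in the $y$ direction up to time $N$.

Cubing (B.2) and using Young's inequality gives

$$E[W_n^3\mid x_{n-1}]\le(1-\theta\gamma)W_{n-1}^3+C\gamma^4\qquad\text{on }\{n\le\tau\}.$$

With $Y_n=My_n$ we obtain

$$E\big[|Y_n|^6;\ n<\tau\big]\le C\varepsilon^3,\qquad n\ge n_1.\tag{B.5}$$

*Step 2: Comparison with the local model.* From now on the constants may depend on $\bar a$ and $\delta$, but not on $T,\varepsilon,\gamma$.

Put $z=Mx$ and $\sigma=Ms$. The slow parameters along the curve are

$$\lambda(s)=\big(\pi(s),\Sigma(\Gamma_a(s)),\bar a(s),\alpha(s)\big).$$

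Let $\chi(\sigma,Y;\lambda)$ be the function of Lemma A.1, and put $\Psi(x)=\sigma+\chi(\sigma,Y;\lambda(s))$.

Along the curve, the $s$-derivatives of $\pi$ and $\Sigma$ are smooth functions of $(\Gamma_a,\pi,a)$. The control has bounded $\sigma$-derivatives. Hence the first three $\sigma$-derivatives of $\lambda$ are $O(1/M)$.

It follows that $\Psi$ has bounded $z$-derivatives of orders one to three. The first two agree, up to $O(1/M)$, with those of $\sigma+\chi$ in the local model frozen at $\lambda(s)$, evaluated at the same $(\sigma,Y)$.

To compare the fields, use

$$Mf(x)=-\int_0^1H(\Gamma_a(s)+uy)\,Y\,du.$$

On this segment, the masses differ from $\pi(s)$ by $O(|Y|/M)$. Up to the same error, $r_i$ equals its value at the point of the curve that has the same $i$th threshold.

The parameter of that point is within $C|Y|$ of $\sigma$. On this range the true and frozen controls, masses and tangents differ by $O(|Y|/M)$. So the true and frozen parameters of the point differ by $O(|Y|^2/M)$. Therefore

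$$Mf(x)=F(\sigma,Y;\lambda(s))+O\big((|Y|^2+|Y|^3)/M\big).$$

A step of $z$ has conditional mean $\gamma Mf$ and conditional second moment $\gamma\varepsilon\big(\Sigma(\Gamma_a(s))+O(|Y|/M)\big)$. The cube of its length is $O(\gamma/M)$. Taylor's formula and (A.4) now give, for $n<\tau$,

$$E[\Psi(x_{n+1})-\Psi(x_n)\mid x_n]=\gamma\Big[\varepsilon^2V(\lambda(s_n))+O\big(\varepsilon^3+|Y_n|^6+M^{-1}\big)\Big].\tag{B.6}$$

*Step 3: Approach to the target.* Put

$$D_n=\Psi(x_n)/M-t=s_n-t+O(1/M).$$

Its increments are $O(\gamma)$. By (B.1) and (B.6), for $n<\tau$,

$$E[D_{n+1}^2-D_n^2\mid x_n]\le-\theta hD_n^4+Ch\varepsilon^{-2}\big(\varepsilon^3+|Y_n|^6+M^{-1}\big)+C\gamma^2.$$

The martingale part of $D_n^2$, up to time $N\wedge\tau$, has a maximum of order $\gamma\sqrt N=o(1)$ in $L^2$. Using (B.5), we obtain

$$D_n^2\le D_m^2-\theta h\sum_{j=m}^{n-1}D_j^4+\zeta,\qquad n_1\le m\le n\le N\wedge\tau,\tag{B.7}$$

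for a single random variable $\zeta\ge0$ with $E\zeta\le CT\varepsilon+o(1)$ as $\gamma\to0$.

Suppose that $\zeta$ and the errors in (B.3) and (B.4) are small. Then (B.7) with $m=n_1$ excludes an exit in the $s$ direction, so $\tau>N$. With $n=N$ it also shows that $D_m^4\le C/T$ for some $m\in[n_1,N]$. Applying (B.7) from that time gives

$$D_N^2\le(C/T)^{1/2}+\zeta.$$

By (B.3), $y_N\to0$ in probability. Choose $T$ large, then $\varepsilon$ so that $CT\varepsilon$ is small, and finally $\gamma$ small. Markov's inequality gives $\Pr\{|x_N-\Gamma_a(t)|>\delta\}\le\delta$. The lemma follows with $T_0=T\varepsilon^{-3/2}$. □
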